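# Group size sets the speed exponent of planar walkers that serve as each other's landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Animals that travel together can correct each other's errors, and the usual estimate is that $n$ individuals divide the directional variance by $n$. We ask what the best possible group can do. We consider a fixed number $n\ge2$ of correlated random walkers in the plane. They make bounded step errors, can turn exactly and stand still without drifting, and obtain noisy measurements of each other within a fixed range. A geocentric fix costs $x_c$. We prove that, for large $x_c$, the optimal speed over all strategies lies between $x_c^{-C/n}$ and $x_c^{-c/n}$, where $c$ and $C$ are absolute constants. Group size therefore enters the exponent. With no fixes, the optimal displacement in time $t$ is $t^{1-\Theta(1/n)}$, and reaching a known target at distance $s$ takes time $s^{1+\Theta(1/n)}$. In three dimensions, by contrast, the displacement exponent stays bounded away from one for every group size.

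## 1. Introduction

A navigator that relies on its sense of its own motion gradually loses its bearing. External cues restore the bearing, but consulting them takes time. Dung beetles, for example, interrupt their rolling to reorient on top of the ball [1]. Peleg and Mahadevan [2] studied this alternation of egocentric and geocentric navigation numerically. Mori and Mahadevan [3] solved it as a control problem for one walker who pays a fixed cost for each reorientation. They found that the optimal speed vanishes above a critical cost. The reason is that a lone walker without a compass has bounded expected displacement [4].

A group has another resource, since its members can observe each other. According to the many-wrongs principle, pooling $n$ independent errors divides their variance by $n$ [5,6]. A similar law governs cooperative localization of robots with bounded heading error [7]. In the setting of [3], pooling would multiply the critical cost by $n$. Roboticists have also used stationary teammates as portable landmarks [8], and have optimized such leapfrog motions for small teams [9]. These works analyse particular schemes. To our knowledge, the best performance over all strategies was not known, even in order of magnitude.

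Here we determine the order of the speed exponent for walkers with bounded step errors who can turn and stand still exactly. For $n\ge2$ there is no critical cost. Instead, the optimal speed decays as a power of the cost, with an exponent of order $1/n$.

The mechanism is splitting and reunion. Widely separated agents form a long baseline, which stores a direction accurately, but they must later find each other. We show that a few more agents always allow a polynomially longer baseline, and that no strategy gains more than this.

The upper bound adapts the slow deformations of Mermin–Wagner arguments [10]. Turning a path at its bottlenecks also appears in the proof that self-avoiding walk is sub-ballistic [11]. The lower bound combines portable landmarks [8] with classical triangulation, iterated across scales in the spirit of hierarchical frames [12].

## 2. Mathematical model

There are $n$ agents. The *pose* of an agent consists of its position $X=x+\mathrm iy$ and its heading $\theta$. All agents start at the origin with heading $0$. In each unit of time, every agent turns through an angle of its choice and then either stands still or takes a step,

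$$
(X,\theta)\mapsto(X+e^{\mathrm i\theta}\xi,\ \theta+\varphi).\tag{2.1}
$$

The pairs $(\xi,\varphi)$ are independent. Their common density $\varrho$ on $\mathbb C\times(\mathbb R/2\pi\mathbb Z)$ is $C^2$ and vanishes unless $|\xi-1|\le1/10$. The heading noise need not be small.

After each unit of time, agent $a$ detects and identifies agent $b$ with probability $p(|X_b-X_a|)$. It then *reads* the relative pose

$$
\big(e^{-\mathrm i\theta_a}(X_b-X_a),\ \theta_b-\theta_a\big),\tag{2.2}
$$

corrupted by centred Gaussian noise of fixed positive variance in each coordinate, with the angle taken modulo $2\pi$. Given the poses, all detections and readings are independent. The function $p$ is $C^2$, equals $1$ on $[0,12]$ and vanishes on $[R,\infty)$. There are no other landmarks.

At any time the group may pay $x_c$ for a geocentric *fix*, which reveals all the true poses. A *strategy* chooses the actions using all earlier readings and fixes, together with a random seed. Following [3], the optimal payoff is

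$$
V_n(t,x_c)=\sup_{\text{strategies}}\mathbb E\Big[\frac1n\sum_{a=1}^n x_a(t)-x_c\,\mathcal N(t)\Big],\tag{2.3}
$$

where $\mathcal N(t)$ counts the fixes. The value $x_c=\infty$ means that fixes are forbidden.

Our limits on performance use only two properties of the model.

- **(H1)** Steps have length at most $2$, and $\sqrt\varrho$ is Lipschitz.
- **(H2)** The law of a reading, including non-detection, depends only on the relative pose and is Lipschitz in Hellinger distance. Nothing is detected at distance $R$ or more.

Both hold because a non-negative function with bounded second derivatives has a Lipschitz square root [13]. Property (H1) also holds for the unit-time increments of the active Brownian particle in [3], which have a smooth density by Hörmander's theorem.

## 3. Analysis of the model and results

### 3.1 Optimal speed and homing time

Throughout, $n$ is fixed. The constants $C,c$ in the proofs, and the meaning of "large", may depend on $n$ and on the noise laws.

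**Theorem 1.** *In the model of Section 2, let $n\ge2$ and $M=\min(t,x_c)$. If $M$ is large, then*

$$
t\,M^{-624/n}\ \le\ V_n(t,x_c)\ \le\ t\,M^{-1/(224n)}.
$$

*The upper bound requires only (H1) and (H2).*

Now place a target at a known position at distance $s$, and suppose it is sensed like a standing agent. Let $t_n(s)$ be the least time in which, without fixes, some agent can come within distance $R$ of it with probability at least $1/2$.

**Theorem 2.** *In the model of Section 2, for $n\ge2$ and large $s$,*

$$
s^{1+1/(22n)}\ \le\ t_n(s)\ \le\ s^{1+624/n}.
$$

In three dimensions, a pose is a position together with an orthonormal frame, and a turn is any rotation of that frame.

**Theorem 3.** *In three dimensions, under (H1) and (H2), every strategy without fixes satisfies*

$$
\mathbb E|X_a(t)-X_a(0)|\le C\,t^{1-1/283}
$$

*for each agent $a$. The exponent does not depend on $n$.*

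In Sections 3.2–3.4, unless stated otherwise, there are no fixes and the initial poses and strategy are arbitrary. The estimates can therefore be applied at a stopping time, after conditioning on the past.

### 3.2 Undetectable deformations

Call a map $\Phi(X,\theta)=(f(X),\theta+\psi(X))$ *$\eta$-rigid* if $f$ is a smooth diffeomorphism of the plane and

$$
\|Df(X)-e^{\mathrm i\psi(X)}\|\le\eta,\qquad|\nabla\psi(X)|\le\eta\qquad\text{for all }X.
$$

A *run* consists of the seed, the readings and the configurations $g(u)$ of all the poses. A *twin* of the run has the same seed and readings, and configurations satisfying

$$
g'(0)=g(0),\qquad g'(u)=\Phi_u\,g(u),\qquad g'(u+1)=\Phi_u\,g(u+1).
$$

Here $\Phi_u$ is an $\eta_u$-rigid map determined by the run up to time $u$, and the numbers $\eta_u$ are deterministic.

**Lemma 4.** *The laws of a run and its twin differ in total variation by at most $C(\sum_u\eta_u^2)^{1/2}$. The same holds if both are stopped at a stopping time that takes the same value on the two.*

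*Proof.* We may assume that every $\eta_u$ is small. Condition on the run up to time $u$. We compare the next transition of the twin with a genuine transition from $g'(u)$. The actions agree, so standing agents behave identically.

For a stepping agent with pose $(X,\theta)$ after its turn, the twin's increment is

$$
\Big(e^{-\mathrm i(\theta+\psi(X))}\big[f(X+e^{\mathrm i\theta}\xi)-f(X)\big],\ \ \varphi+\psi(X+e^{\mathrm i\theta}\xi)-\psi(X)\Big).
$$

This is a diffeomorphism of $(\xi,\varphi)$, within $C\eta_u$ of the identity in $C^1$ on $|\xi|\le3$. By (H1), it changes the law of the increment by at most $C\eta_u$ in Hellinger distance.

If two agents are within $R$ in either configuration, their relative poses in the two configurations differ by at most $C\eta_u$. By (H2), the laws of their readings differ by at most $C\eta_u$ as well.

The two transitions thus have Hellinger affinity at least $1-C\eta_u^2$. By concavity, this remains true when we condition only on the twin's past. Multiplying over time gives affinity at least $1-C\sum\eta_u^2$, which implies the claim. ∎

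Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $W\ge1$, the *twist* by an angle $\phi$ is given by

$$
\psi(X)=\phi\,\chi(|X|/W),\qquad f(X)=e^{\mathrm i\psi(X)}X.
$$

It is $C\phi$-rigid and preserves distances from its centre. It is the identity within radius $W$ and a rotation beyond radius $2W$. Once the whole group has crossed the annulus, the twin can be continued by that rotation at no further cost.

A *target* is a sequence of points $z_u$, each determined by the seed and the readings up to time $u$. Agent 1 *hits* it at time $u$ if $|X_1(u)-z_u|\le R$.

**Lemma 5.** *Suppose all agents start within $W$ of the origin, and let $\beta$ be the first time at which all are farther than $2W$ from it. Let $s\ge4W$ and $T,T_0\ge1$. The probability that $\beta\le T_0$, and that agent 1 hits a given target at some time $u\in[\beta,T]$ with $|X_1(u)|\ge s$, is at most*

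$$
C\big(T^{3/2}T_0^{1/2}s^{-2}\big)^{1/3}.
$$

*Proof.* Twist by $\phi$ until time $\beta$ and rotate rigidly afterwards. If $\beta>T_0$, stop at $T_0$. The twin has the same value of $\beta$. By Lemma 4, the probability in question is at most

$$
C\phi\sqrt{T_0}+\mathbb P\big(\exists u\le T:\ |X_1(u)|\ge s,\ |e^{\mathrm i\phi}X_1(u)-z_u|\le R\big).
$$

Next apply the $C\epsilon$-rigid map with $f(X)=(1+\epsilon\chi(|X|/W))X$ and $\psi=0$ for the whole time $T$. The bound becomes

$$
C\phi\sqrt{T_0}+C\epsilon\sqrt T+\mathbb P\big(\exists u\le T:\ |X_1(u)|\ge s/2,\ |(1+\epsilon)e^{\mathrm i\phi}X_1(u)-z_u|\le R\big).
$$

Average over $\phi\in[0,\kappa/\sqrt{T_0}]$ and $\epsilon\in[0,\kappa/\sqrt T]$, with $\kappa$ small. For a fixed run and a fixed $u$, the pairs $(\phi,\epsilon)$ that produce a hit have area at most $4\pi R^2/s^2$. We obtain the bound

$$
C\kappa+C\kappa^{-2}T^{3/2}T_0^{1/2}s^{-2}.
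$$

Take $\kappa^3=T^{3/2}T_0^{1/2}s^{-2}$. If this number is not small, the lemma is trivial. ∎

### 3.3 Splitting and reunion

An agent *strays* a distance $s$ if it reaches distance at least $s$ from its starting position. Let $P_k(s,T)$ be the supremum of the probability that agent 1 strays a distance $s$ and then hits a target, all by time $T$. The supremum is over groups of at most $k$ agents, initial poses, strategies and targets. Set $P_0=0$.

Two agents are in *contact* if they are within distance $R$. The *contact graph* of a time interval joins the agents that are in contact at some time in that interval.

We will repeatedly *detach* a subset $F$ of the agents at a stopping time. This means deleting all later readings between $F$ and its complement, and adding the noise of the complement to the seed. Then $F$ is a group in its own right, and the path of each outside agent is a target for it. The positions are unchanged up to and including the first contact between the two parts.

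In particular, suppose a group of $k$ agents is divided into two non-empty parts at a stopping time. Detaching each part in turn gives

$$
\mathbb P\left(\begin{array}{c}\text{the first contact between the parts occurs within time }T\\ \text{and involves an agent that has since strayed a distance }s\end{array}\right)\le n^2P_{k-1}(s,T).\tag{3.1}
$$

The next lemma says that a group which travels quickly, and is still connected afterwards, must often have travelled as a tight cluster.

Let $W\ge2nR$ and $T\ge s\ge10W$. Put $m=T/s$ and $J=\lfloor\log_{10}(s/W)\rfloor$. Let $\tau(x)$ be the first time agent 1 strays a distance $x$. Call $x\in[0,s]$ a *gate* if both of the following hold:

- at times $\tau(x)$ and $\tau(x+10W)$, every agent is within $W$ of agent 1;
- these two times differ by at most $40JmW$.

Let $\Gamma$ be the event that $\tau(2s)\le T$ and the contact graph of $[\tau(2s),T]$ is connected.

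**Lemma 6.** *For a group of at most $k\le n$ agents,*

$$
\mathbb P\big(\Gamma,\text{ and the gates have measure less than }s/2\big)\le4n^2J^2\gamma,
$$

*where*

$$
\gamma=\sup_{\ell\ge W/(4n)}P_{k-1}(\ell,\ 1600\,nJm\,\ell).
$$

*Proof.* Put $w_j=10^jW$ for $1\le j\le J$. Call $x$ *swift* if $\tau(x+w_j)-\tau(x)\le4Jmw_j$ for all these $j$. On $\Gamma$,

$$
\int_0^s\big[\tau(x+w_j)-\tau(x)\big]\,dx\le w_jT,
$$

so the points that are not swift have measure at most $s/4$.

Fix $x$. Suppose that $\Gamma$ holds and that $x$ is swift but is not a gate. Let $\sigma_j$ be the first time, from $\tau(x)$ on, at which some agent is farther than $w_j/10$ from agent 1. Then $\sigma_1\le\tau(x+w_1)$. Let $j\le J$ be the largest index with $\sigma_j\le\tau(x+w_j)$.

At the stopping time $\sigma_j$, order the agents by distance from agent 1 and divide them at the largest gap. The two parts are at least $w_j/(10n)$ apart. Because $\Gamma$ holds, they next make contact at some time $u\le T$. Let $i\le J$ be the largest index with $\tau(x+w_i)\le u$, or $i=0$ if there is none.

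- If $i\le j$, we use that one of the two agents making contact has moved at least $w_j/(20n)-R/2\ge w_j/(40n)$ since $\sigma_j$.
- If $i>j$, the maximality of $j$ puts every agent within $w_i/10$ of agent 1 at both $\sigma_j$ and $\tau(x+w_i)$. Between these times agent 1 moves at least $w_i-w_j-2$. Hence every agent has strayed at least $w_i/2$ since $\sigma_j$.

Let $h=\max(i,j)$. In both cases the contact involves an agent that has strayed $w_h/(40n)$ since $\sigma_j$. Also $u-\sigma_j\le40Jmw_h$. This follows from swiftness if $h<J$, and from $T\le10mw_J$ if $h=J$.

Summing (3.1) over the at most $J^2$ pairs $(j,h)$ gives

$$
\mathbb P(\Gamma,\ x\text{ is swift but not a gate})\le n^2J^2\gamma.
$$

By Fubini's theorem and Markov's inequality, the probability that $\Gamma$ holds and such points have measure at least $s/4$ is at most $4n^2J^2\gamma$. ∎

We can now show that each additional agent extends the range of efficient reunion by at most a fixed power of the allowed slowdown.

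**Proposition 7.** *For large $N$ and all $s\ge N^{21n}$, we have $P_n(s,Ns)\le1/N$.*

*Proof.* We prove by induction on $k\le n$ that

$$
P_k\big(s,N^{2-k/n}s\big)\le N^{-2+k/n}\qquad\text{for }s\ge N^{21k}.\tag{3.2}
$$

Put $T=N^{2-k/n}s$, $s'=s/(10n)$ and $W=sN^{-20}$.

A hit after straying a distance $s$ occurs at least $s/2$ from either $X_1(0)$ or $X_1(\tau(s))$. By restarting at $\tau(s)$, and at the price of a factor $2$, we may assume the former. Let $u$ be the time of such a hit.

Cut the journey into legs, each ending when agent 1 first reaches distance $2s'$ from the start of that leg. The first $n$ legs stay within $s/4$ of $X_1(0)$. They therefore end before $u$, and the hit is at least $s/4$ from all of them.

For $0\le i\le n$, let $F_i$ be the component of agent 1 in the contact graph from the end of leg $i$ to time $u$, where leg $0$ ends at time $0$. These non-empty sets decrease, so $F_i=F_{i+1}$ for some $i<n$. There are at most $n2^n$ choices of this index and the common set $F$.

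Fix one choice, and detach $F$ at the end of leg $i$. On the event considered, this changes nothing up to time $u$. The detached group satisfies $\Gamma$, with $s'$ in place of $s$.

Apply Lemma 6. Here $J=O(\log N)$ and $m=10nN^{2-k/n}$, so for large $N$,

$$
1600\,nJm\le N^{2-(k-1)/n},\qquad W/(4n)\ge N^{21(k-1)}.
$$

The induction hypothesis gives $\gamma\le N^{-2+(k-1)/n}$. The probability of the event considered is thus at most

$$
4n^2J^2\gamma+\frac2{s'}\int_0^{s'}\mathbb P(x\text{ is a gate and the hit occurs})\,dx.
$$

If $x$ is a gate, all of $F$ is within $W$ of $X_1(\tau(x))$ at time $\tau(x)$. At time $\tau(x+10W)$, which is at most $N^2W$ later and precedes the hit, all of $F$ is farther than $2W$ from that point. Lemma 5, with $T_0=N^2W$ and $s/4$ in place of $s$, bounds the integrand by

$$
C\big(N^4\sqrt{W/s}\big)^{1/3}=CN^{-2}.
$$

Altogether $P_k(s,T)\le C(\log N)^2N^{-2+(k-1)/n}$. This proves (3.2) for large $N$. ∎

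Taking $N=(s-R)^{1/(21n)}$ and summing over the $n$ agents proves the lower bound in Theorem 2.

### 3.4 The speed limit

**Proposition 8.** *Without fixes, $\mathbb E|X_1(t)-X_1(0)|\le Ct^{1-1/(223n)}$.*

*Proof.* Let $\mu$ be a large integer, and set

$$
b=\mu^{220n},\qquad K=\mu^2,\qquad W=4n\mu^{105n},\qquad s=b/\mu.
$$

It suffices to prove the bound $Ct/\mu$ when $t=\mu Kb$. For general $t$, take $\mu=\lfloor t^{1/(223n)}\rfloor$ and cut time into stretches of this length, padding the last by standing still.

*Reduction to a connected group.* Divide $[0,t]$ into $\mu$ periods, each consisting of $K$ blocks of length $b$. Let $F(u)$ be the component of agent 1 in the contact graph of $[u,t]$. It changes during at most $n$ periods, which contribute at most $2nt/\mu$ to the displacement.

Fix a period and a set $F$, and consider the event $E$ that $F(u)=F$ throughout the period. Detach $F$ at the start of the period. On $E$ this changes nothing, and $F$ is connected by contacts between the end of the period and time $t$. There are at most $2^n$ sets $F$. It is therefore enough to bound by $CKb/\mu$ the expected length of the displacement in this period on $E$.

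*Counting passages.* For the detached group, define successive *passages*. A passage starts as soon as all agents are within $W$ of agent 1, whose position is then its centre. It ends as soon as all agents are farther than $2W$ from that centre. The next passage may start at the same time. Put $H=\lfloor s/(20W)\rfloor-1$, and call a block *rich* if at least $H+1$ passages end in it.

Let $\Delta_i$ be the displacement of agent 1 in block $i$. If $E$ holds and $|\Delta_i|\ge2s$, then $\Gamma$ holds from the start of that block, with $T=t$ and $m=\mu^4$. Proposition 7, with $N=\mu^5$, gives $\gamma\le\mu^{-5}$. By Lemma 6, outside an event of probability at most $4Kn^2J^2\mu^{-5}\le1/\mu$, the gates of every such block have measure at least $s/2$.

Each gate $x$ forces a passage to end during $(\tau(x),\tau(x+10W)]$. Indeed, at the first of these times a passage is under way whose centre is within $3W$ of agent 1. At the second, every agent is at least $6W-2$ from that centre. We can choose at least $s/(20W)$ gates that are $10W$ apart, so the block is rich.

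Put $D_i=\Delta_i\mathbf 1\{\text{block }i\text{ is rich}\}$. On $E$, outside the exceptional event, the displacement in the period has length at most $|\sum_iD_i|+2Ks$. It remains to show that

$$
\mathbb E\Big|\sum_iD_i\Big|^2\le CKb^2.\tag{3.3}
$$

*Reversing the direction.* In the expansion of the square, the diagonal terms and the pairs of consecutive rich blocks contribute at most $12Kb^2$. For $i<i'$, let

$$
Y=(D_i\cdot D_{i'})\,\mathbf 1\{\text{some block strictly between }i\text{ and }i'\text{ is rich}\}.
$$

Construct a twin as follows. During each of the first $H$ passages that start after block $i$, twist by $\pi/H$ about its centre. When the passage ends, retain the resulting rigid motion and compose it with the later maps.

Each twist fixes the configuration at the start of its passage and preserves distances from its centre. The twin therefore has the same passage times and the same rich blocks. If a rich block separates $i$ from $i'$, all $H$ twists are completed before block $i'$. Then $\Delta_i$ is unchanged and $\Delta_{i'}$ is rotated by $\pi$. Hence $Y$ changes sign, and Lemma 4 gives

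$$
|\mathbb EY|\le Cb^2\frac{\sqrt{Kb}}H\le Cb^2\frac{\mu^2W}{\sqrt b}\le Cb^2\mu^{-3}.
$$

Summing over at most $K^2$ pairs proves (3.3). ∎

*Upper bound in Theorem 1.* Cut time into intervals of length at most $t_0=\lfloor M/2\rfloor$, using at most $2t/t_0$ of them. An interval containing a fix has non-positive payoff, because the displacement is at most $2t_0\le x_c$. For the other intervals, apply Proposition 8 to the strategy that halts instead of taking a fix. This gives $V_n\le Ct\,t_0^{-1/(223n)}$, which is at most $tM^{-1/(224n)}$ for large $M$. ∎

### 3.5 A navigation strategy

Let $N$ be a large integer. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Each procedure below is halted if it exceeds its time budget, which is polynomial in $N$. All error bounds hold outside events of negligible probability, and polynomially many such events can be discarded together. The notation $\tilde O$ hides constants and powers of $\log N$. A *tick* is $N^{207}$ units of time.

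A *team* consists of a leader and at least one follower. It is *gathered* if all followers are within distance $3$ of the leader. Procedures begin and end with the team gathered. An agent left standing is a *marker*. Surplus followers only keep up with the leader and do not influence the others.

#### 3.5.1 Elementary operations

*Measuring.* Two standing agents within distance $12$ determine their relative pose to within $\nu$ by averaging $\lceil\nu^{-2}\log^2N\rceil$ readings. For the angle they use the circular mean.

*Gathering.* While the leader stands, each follower measures its bearing and steps towards it, until the measured distance is at most $2.5$. Each step gains at least $0.8$. The leader can approach a known point to within distance $2$ in the same way.

*Dead reckoning.* The leader measures a standing follower to within $N^{-103}$ before and after each of its own steps. The team then gathers. This takes at most one tick per step. Over $N^{51}$ steps, the leader knows its heading to within $O(N^{-52})$ and its position to within $O(1/N)$.

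*Shuffling.* While the leader stands, each follower takes seven steps in independent uniform directions, turns uniformly at random, and gathers. This round is repeated $\lceil\log^2N\rceil$ times.

An isotropic step has a continuous density that is positive on some circle of radius at least $0.9$. Its sevenfold convolution is therefore bounded below on the disc of radius $6$. So two gathered arrangements can be coupled in one round with probability bounded below. After a shuffle, the followers' poses relative to the leader have a fixed law, up to negligible error in total variation.

We may thus treat this law as exact. A procedure that begins with a shuffle and uses only its own team then has an outcome, relative to the leader's initial pose, whose law is fixed and independent of the past.

#### 3.5.2 Strides and searches

Put $\delta_j=N^{j/2}$.

**Proposition 9.** *A team of at least $2+3j$ agents can perform the following two procedures, for some length $\ell_j=(1+o(1))N^{20+j}$.*

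- ***Stride.*** *In $\tilde O(\ell_j)$ ticks, the leader moves by $\ell_j+U+\mathrm iV$ in its initial frame and turns by $\Theta$. The triple $(U,V,\Theta)$ has a fixed law, independent of the past, with negligible mean, and*
$$
U=\tilde O(\delta_j),\qquad V=\tilde O(N\delta_j),\qquad\Theta=\tilde O(N\delta_j/\ell_j).
$$
- ***Search.*** *Suppose a specified marker outside the team lies within distance $r$ of the leader, where $1\le r\le N^{25+j}$. In $\tilde O(r^2)$ ticks, the team determines the marker's position in the leader's initial frame to within $rN^{-4}+1$. The leader ends within distance $3$ of the marker.*

*Proof.* We first note that the means can be adjusted afterwards. Suppose a procedure begins with a shuffle and satisfies the error bounds about some nominal length. Add an initial turn that makes its mean displacement real, and define $\ell_j$ to be this mean. Add a final turn that cancels the mean change of heading. Since $\delta_j^2/\ell_j\sim N^{-20}$, the error bounds are preserved.

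For $j=0$, both procedures use dead reckoning. The stride shuffles, walks to the point $N^{20}$ and restores the heading. The search visits the $O(r^2)$ points of a unit grid covering the disc, measures the marker when it is close, and walks to it.

Now let $j\ge1$, and write $\ell=\ell_{j-1}$ and $\delta=\delta_{j-1}$. The strides and searches called below are those of level $j-1$. They leave three agents free to act as markers.

Consider $q\le N^7$ consecutive strides. By Hoeffding's inequality, every partial sum of the $\Theta$'s is $\tilde O(\sqrt q\,N\delta/\ell)$, and every partial sum of the $U$'s is $\tilde O(\sqrt q\,\delta)$. The second-order contribution to the forward displacement is $\tilde O(q^2N^2\delta^2/\ell)=o(1)$. The leader's final pose thus satisfies

$$
x=q\ell+\tilde O(\sqrt q\,\delta),\qquad y=\tilde O(q^{3/2}N\delta),\qquad\theta=\tilde O(\sqrt q\,N\delta/\ell).\tag{3.4}
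$$

**The search.** We may assume $r>N^{24+j}$. Leave a marker at the start, and record the leader's heading against it to within $N^{-6}$. Then repeat the following trial $\lceil r\log^2N\rceil$ times.

1. Choose a uniformly random direction, and aim along it using the marker.
2. Make $q=\lceil2r/\ell\rceil=O(N^6)$ strides, turn by $\pi$, and make $q$ more.
3. Search for the starting marker within radius $r'=N^{11}\delta$.

This radius suffices by (3.4). Since $r'^2=N^{21+j}\le r$, a trial takes $\tilde O(r)$ ticks.

The outward path crosses the circle centred at its starting point and passing through the sought marker. The law of this path is rotation invariant. It therefore comes within distance $3$ of that marker with probability at least $c/r$, whatever happened earlier. So some trial detects the marker.

The direction of that trial and the index of the current stride locate the marker to within

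$$
\tilde O(\ell)+r'+O(rN^{-6})\le rN^{-4}.
$$

Here we used that a stride stays within $\tilde O(\ell)$ of its start, because the leader takes at most one step per tick. After the trials, collect the starting marker, stride towards the estimated position, and search within radius $rN^{-3}$. The total time is $\tilde O(r^2)$ ticks.

**Shots.** Put $\varepsilon=\sqrt N\,\delta=\delta_j$. We build the new stride in the frame of the leader's initial pose.

Each marker will have a nominal position and a reference direction. This direction is recorded against the marker's heading, and can be recovered there, to within $O(\delta/\ell)$. The measurement takes less than $\ell$ ticks. The construction will maintain the following property.

> (∗) Each marker is within $\tilde O(N^2\varepsilon)$ of its nominal position. Its reference direction is within $\tilde O(N^2\varepsilon/\ell)$ of the $x$-axis.

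Suppose markers $P$ and $Q$ are nominally $q\ell$ apart, with $q\le N$ an integer. In a *shot* from $P$ to $Q$, the leader aims along the nominal bearing, treating the reference direction of $P$ as the $x$-axis. The team makes $q$ strides and searches for $Q$ within radius $r=N^4\delta$. By (∗) and (3.4), the strides end within $\tilde O(N^3\varepsilon)$ of $Q$, so this radius suffices. The shot takes $\tilde O(q\ell)$ ticks.

Adding the offset reported by the search to $q\ell$ estimates $X_Q-X_P$, in axes along the aim. All second-order errors are $O(r^2/\ell)=o(1)$. Consequently:

- **(a)** One shot determines $|X_Q-X_P|$ to within $\tilde O(\varepsilon)$, by the first estimate in (3.4).
- **(b)** If $q=1$, the error of a shot is $-(U+\mathrm iV)+O(\delta)$. Averaging over $N$ round trips determines the position of $Q$ in the frame of $P$ to within $\tilde O(N\delta/\sqrt N)=\tilde O(\varepsilon)$.

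**Surveys.** Suppose $P$ and $Q$ are nominally $q\ell$ apart along the $x$-axis, with $q\in\{N-1,N\}$. Use coordinates centred at $P$. Take the first axis along the reference direction of $P$, reversed if necessary so that it points roughly towards $Q$. A *survey* of $Q$ from $P$ determines the transverse coordinate $y_Q$ to within $\tilde O(N\varepsilon)$.

To perform it, make one stride from $P$ at the angle $\omega=\arccos(1/(2q))$, and leave a marker $B$. Obtain its reference direction by undoing the nominal turn. Then $B$ satisfies (∗), and its nominal distance from $Q$ is exactly $q\ell$.

Measure $X_B$ by (b), and measure $|X_Q|$ and $|X_Q-X_B|$ by (a). We have $x_Q=|X_Q|+o(1)$ and

$$
2y_By_Q=|X_Q|^2+|X_B|^2-|X_Q-X_B|^2-2x_Bx_Q.
$$

The right side is known to within $\tilde O(N\ell\varepsilon)$. The factor $y_B\sim\ell$ is known to within $\tilde O(\varepsilon)$, and $|y_Q|\le\ell$. This determines $y_Q$ as claimed. Finally, collect $B$.

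All travel between markers is by shots. A survey needs $O(N)$ shots of one stride and $O(1)$ long shots, so it takes $\tilde O(N\ell)$ ticks.

**The stride.** After a shuffle, proceed as follows.

1. Leave a marker $O$, make $N-1$ strides, and leave a marker $A$. Their nominal positions are $0$ and $(N-1)\ell$. Each takes the leader's current heading as its reference direction. By (3.4), $x_A=(N-1)\ell+\tilde O(\varepsilon)$ and $y_A=\tilde O(N^2\varepsilon)$, and the reference direction of $A$ is $\theta_A=\tilde O(N\varepsilon/\ell)$.

2. Survey $A$ from $O$, obtaining an estimate $\hat y=y_A+\tilde O(N\varepsilon)$.

3. Go to $A$, aim at the angle $-\hat y/\ell$ from its reference direction, and collect it. Make one stride and leave a marker $A'$, with nominal position $N\ell$. Its reference direction $\vartheta$ is the leader's current heading. Then $\vartheta=\tilde O(N^2\varepsilon/\ell)$ and
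$$
x_{A'}=N\ell+\tilde O(\varepsilon),\qquad y_{A'}=y_A+\ell\theta_A-\hat y+\tilde O(N\delta)=\tilde O(N\varepsilon).
$$

4. Survey $O$ from $A'$. The transverse coordinate being measured is
$$
\operatorname{Im}\big[e^{-\mathrm i\vartheta}(X_{A'}-X_O)\big]=-N\ell\,\vartheta+\tilde O(N\varepsilon).
$$
The survey therefore determines $\vartheta$ to within $\tilde O(\varepsilon/\ell)$.

5. Collect $O$, go to $A'$, turn to the estimated direction of the $x$-axis, and collect $A'$.

Property (∗) holds throughout, and at most three markers are out at once. The time is $\tilde O(N\ell)$ ticks. The final forward, transverse and heading errors are $\tilde O(\varepsilon)$, $\tilde O(N\varepsilon)$ and $\tilde O(\varepsilon/\ell)$. These are the required bounds for $\delta_j=\varepsilon$ and $\ell_j\sim N\ell$. ∎

#### 3.5.3 Switching to geocentric navigation

Take $j=\lfloor(n-2)/3\rfloor$, so that $208/(20+j)<624/n$. For large $N$, a stride has length $\ell_j\ge N^{20+j}/2$ and lasts at most $t_1=N^{228+j}$ units of time.

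*Lower bound in Theorem 1.* Choose $N=\lceil(8M)^{1/(20+j)}\rceil$, so that $\ell_j\ge4M$.

If $t\ge5t_1$, then $M=x_c$. Use cycles of length $5t_1$, each consisting of a stride, a fix, and a turn of the leader to the $x$-direction. If the fix shows that the team is not gathered, the followers walk to the leader with a fix before each step. This fits within the cycle. Its cost is polynomial in $N$, and it occurs with negligible probability.

Each cycle thus gives the leader an expected net gain of at least $\ell_j-x_c-o(1)\ge\ell_j/2$, and ends with the team gathered. Hence $V_n\ge ctN^{-208}$.

If $t<5t_1$, make a single stride with parameter $N'=\lfloor t^{1/(228+j)}\rfloor\le2N$, and use no fixes. Again $V_n\ge ctN^{-208}$. In both cases $V_n\ge tM^{-624/n}$ for large $M$. ∎

*Upper bound in Theorem 2.* Choose $N=\lceil s^{1/(20+j)}\rceil$, so that $s\le2\ell_j$. Make two strides, at angles $\pm\arccos(s/(2\ell_j))$ to the initial bearing of the target. They end within $\tilde O(N\delta_j)$ of it. A search of radius $N^4\delta_j$ then finds it. The total time is at most $3t_1\le s^{1+624/n}$. ∎

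### 3.6 Navigation in three dimensions

*Proof of Theorem 3.* Lemmas 4 and 6 hold with the same proofs, with $e^{\mathrm i\psi(X)}$ replaced by a rotation acting on the agent's frame.

Lemma 5 improves, and no longer needs the twist. Leave the frames unchanged and use the map

$$
f(X)=X+\chi(|X|/W)\,GX,
$$

where $G$ is a $3\times3$ matrix with independent entries uniform on $[-\epsilon,\epsilon]$. This map is $C\epsilon$-rigid. For $|X|\ge s/2$, the vector $GX$ has density at most $C(\epsilon s)^{-3}$. Averaging over $G$ bounds the hitting probability by

$$
C\epsilon\sqrt T+CT(\epsilon s)^{-3}.
$$

Optimizing over $\epsilon$ gives $C(T^{5/2}s^{-3})^{1/4}$. This is at most $CN^{-2}$ when $T\le N^2s$ and $s\ge N^{26}$.

The induction in Proposition 7 therefore works with $W=s/(100n)$. It proves the inequality in (3.2) for $s\ge N^{26+k/n}$. Hence $P_n(s,Ns)\le1/N$ for $s\ge N^{27}$.

Now repeat the proof of Proposition 8 with $W=4n\mu^{135}$, $b=\mu^{280}$ and $t=\mu^{283}$. Prove (3.3) one coordinate at a time, twisting about axes parallel to a fixed direction perpendicular to that coordinate. A total rotation by $\pi$ reverses the coordinate, and $\mu^2W/\sqrt b\le C\mu^{-3}$ as before. We obtain $\mathbb E|X_1(t)-X_1(0)|\le Ct/\mu$. General $t$ follows by cutting time into stretches. ∎

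## 4. Discussion

We have determined how the exponent of the optimal speed scales with group size when planar walkers can use each other as landmarks. Within this model, there are three qualitative consequences.

1. **The critical cost disappears.** A single walker makes no net progress once reorientation is too expensive [3]. Two or more walkers keep a positive speed at every finite cost.
2. **Group size changes the exponent.** Pooling headings suggests a gain by a factor $n$. Optimal cooperation makes the speed decay as $x_c^{-\Theta(1/n)}$.
3. **The plane differs from space.** At best, a journey of length $s$ at fixed speed leaves a positional uncertainty of order $\sqrt s$. In the plane, the resulting area is comparable to the area swept during the journey, so a modest slowdown permits reunion. In space the uncertain volume is of order $s^{3/2}$, and no fixed number of agents brings the exponent close to one.

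The numerical constants are far apart and have not been optimized. The bounds are asymptotic at fixed $n$, so they are not quantitative predictions for small groups. Our strategy also relies on bounded step errors, exact turning and standing, and recognition of individuals. Two open questions are whether $n$ times the speed exponent converges, and how much of the gain survives when resting agents drift.
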